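\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Obstructions to global synchronization in the Kuramoto model of coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Kuramoto oscillators synchronize in frequency from every initial condition once the coupling gain reaches the difference of their natural frequencies. We show that larger uniformly coupled populations typically have no such threshold. Let the natural frequencies $\omega_1,\dots,\omega_N$ have mean zero and largest modulus $M>0$, and put $S=\sum_i(1-\omega_i^2/M^2)$. If $N\ge12$ and $S>\sqrt N+4$, then for every gain the all-to-all model has a solution that never synchronizes. Above an explicit gain, the initial phases of such solutions form a set of Hausdorff dimension at least $N-2$. For sufficiently large gains this bound holds whenever $N\ge5$ and $S>2$, with equality for odd $N$. For even $N\ge4$ and any non-identical frequencies, no uniform gain gives global synchronization that is robust to vanishing disturbances. For arbitrary topologies we derive a spectral necessary condition, which is exact for two oscillators. We also show that large networks with bounded total gain per node and sufficiently weak links fail to synchronize globally in the robust sense, with high probability for independent frequencies with an even Lipschitz density of finite variance.
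\end{abstract}

\section{Introduction}
The strongest guarantee that one can give for a network of oscillators is that it returns to a common frequency wherever a disturbance has left its phases. This property is called global synchronization. In the Kuramoto model \cite{Strogatz}, raising the coupling gain first creates a phase-locked state and then enlarges the region from which locking can be certified. It is natural to ask how large the gain must be for every initial condition to be covered.

In \cite{KMH}, Krishnan, Mahindrakar and Hiremath answer this question for two oscillators. Using semistability and Bendixson's criterion, they show that every solution synchronizes when $K\ge|\omega_1-\omega_2|$. For $N$ oscillators with non-uniform gains they consider a restricted set of initial phases, as do the authors of \cite{Jadbabaie,DB1,DB2}. The spectrum of the locked state is described in \cite{Mirollo}, and the loss of locking in small networks in \cite{Maistrenko}. For identical frequencies the model is an analytic gradient flow on a torus, so every solution converges \cite{DongXue}. The geometry of this flow for all-to-all coupling is worked out in \cite{Burns}, and continua of equilibria on other graphs are studied in \cite{Sclosa}.

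The closest work to ours is that of Ha and Ryoo \cite{HaRyoo}, which builds on \cite{HaKimRyoo}. They prove that almost every solution of the all-to-all model locks when $K>1.6N\max_{i,j}|\omega_i-\omega_j|$. They also record solutions that fail to lock at any gain, and note that these rule out a gradient structure on the torus. Their solutions need each natural frequency to be shared by at least two oscillators, so that each group can cancel its own contribution to the mean field. This leaves open whether the failure is caused by the repeated frequencies. For repulsive coupling, a loss of locking in large populations is reported in \cite{Tsimring}.

We show that the failure is typical, and that at large gains its cause is topological. A coherent population has a mean phase. One can turn the whole population through a full circle and then turn the oscillators back one at a time. This loop of configurations is contractible and coherent throughout, yet its mean phase winds once. Some point of each disc spanning the loop must therefore stay incoherent for all time. This is Wa\.zewski's principle \cite{Conley}, applied to the classical obstruction to averaging on a circle \cite{Eckmann}. For identical oscillators such points converge to incoherent equilibria. We prove that, under mild conditions on the frequencies, all incoherent equilibria have at least three unstable directions, so that a typical disc misses their stable sets.

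Our contributions are as follows, with $S$ as in the abstract.
\begin{enumerate}
\item For uniform all-to-all coupling with $N\ge12$ and $S>\sqrt N+4$, no gain gives global synchronization (Theorem \ref{main}). For large $N$, the condition on $S$ fails only if nearly all frequencies lie close to the two values $\pm M$.
\item For sufficiently large uniform gains, the non-synchronizing initial phases have dimension at least $N-2$ if $N\ge5$ and $S>2$, with equality for odd $N$. The lower bound also holds for even $N\ge6$ and any pairwise distinct frequencies (Theorem \ref{strong}).
\item For even $N\ge4$, any non-identical frequencies and any uniform gain, there is no strict Lyapunov function on the torus and no robust global synchronization (Theorem \ref{parity}).
\item On any topology with symmetric non-negative gains, global synchronization requires a spectral inequality (Proposition \ref{spectral}). The impossibility at every gain extends to large dense networks with well-spread frequencies, provided the non-uniform part of the gain matrix is small compared with the spread (Theorem \ref{dense}).
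\item On any topology with bounded total gain per node and sufficiently weak links, robust global synchronization has probability $O(1/N)$ for independent frequencies with an even Lipschitz density of finite variance (Theorem \ref{weak}).
\end{enumerate}
These results concern convergence from \emph{all} initial phases, and are compatible with convergence from almost all of them.

The paper is organized as follows. Subsection \ref{background} lists the general results that we use. Section \ref{model} introduces the model and two obstructions to global synchronization. Section \ref{uniform} treats uniform coupling, and Section \ref{network} treats non-uniform gains and arbitrary topology. Section \ref{examples} contains examples and Section \ref{con} the conclusions.

\subsection{Notations and preliminaries}
We write $\Gamma^N=\R^N/2\pi\mathbb Z^N$ and lift sets and solutions to $\R^N$ when convenient. The vector of ones is $\one$, and $Q$ is the $(N-1)$-torus obtained from $\Gamma^N$ by identifying $\theta$ with $\theta+t\one$ for all $t$. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $k$-dimensional Hausdorff measure by $\HH^k$. For $\theta\in\Gamma^N$ we put $z_j=e^{\ii\theta_j}$. The order parameter is $Z(\theta)=\frac1N\sum_jz_j$.

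\subsection{Background on the limit behaviour of flows}\label{background}
The \emph{index} of an equilibrium is the number of eigenvalues of the Jacobian with positive real part. A point is \emph{chain recurrent} if, for every $\epsilon>0$, one can return to it along finitely many orbit segments of duration at least one, each followed by a jump smaller than $\epsilon$. We use the following facts.
\begin{itemize}
\item[(F1)] Near a critical point $p$ of an analytic function $V$, one has $|V-V(p)|^{\mu}\le C\|\nabla V\|$ for some $\mu\in(0,1)$ and $C>0$ \cite{Loj}.
\item[(F2)] An equilibrium of index $k$ has a neighbourhood such that the points whose forward orbits stay in it lie on a $C^1$ disc of codimension $k$ \cite[Theorem III.7]{Shub}.
\item[(F3)] Suppose that the normal eigenvalues along a compact manifold of equilibria all have positive real part, and fix a sufficiently small neighbourhood of the manifold. For every sufficiently $C^1$-close vector field, the points whose forward orbits stay in this neighbourhood form a $C^1$ manifold diffeomorphic to the original one \cite{HPS}.
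\item[(F4)] For a smooth flow on a closed manifold, forward and backward limit sets consist of chain recurrent points. If the chain recurrent set is a finite set of hyperbolic equilibria, their number is at least the sum of the Betti numbers of the manifold \cite{Conley}.
\end{itemize}

\section{Kuramoto model}\label{model}
We consider the network
\begin{equation}\label{sys}
\dot\theta_i=f_i(\theta)=\omega_i+\sum_{j=1}^N\frac{K_{ij}}{N}\sin(\theta_j-\theta_i),\qquad i=1,\dots,N,
\end{equation}
with $K_{ij}=K_{ji}\ge0$ and $K_{ii}=0$. Its flow is $\phi_t$, and $A$ is the matrix with entries $a_{ij}=K_{ij}/N$. After passing to a rotating frame we have $\sum_i\omega_i=0$. Throughout, the oscillators are non-identical, that is, $\omega\neq0$. Put
\[
M=\max_i|\omega_i|,\qquad \sigma^2=\frac1N\sum_i\omega_i^2,\qquad S=\sum_i\Big(1-\frac{\omega_i^2}{M^2}\Big).
\]
In terms of the local fields $h_i=\bar z_i(Az)_i$, the vector field, its Jacobian and its divergence are
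\begin{equation}\label{jac}
f_i=\omega_i+\im h_i,\qquad J=\big(a_{ij}\cos(\theta_i-\theta_j)\big)-\diag(\re h_i),\qquad \dv f=-z^*Az.
\end{equation}

\begin{definition}
A solution \emph{synchronizes} if $\dot\theta_i-\dot\theta_j\to0$ as $t\to\infty$ for all $i,j$. We denote by $\U\subset\Gamma^N$ the set of initial phases whose solutions do not synchronize. As in \cite{KMH}, the network \emph{globally synchronizes} if $\U=\emptyset$. It does so \emph{robustly} if every solution of $\dot\theta=f(\theta)+u(t)$ synchronizes, for every piecewise continuous disturbance with $u(t)\to0$.
\end{definition}

\begin{remark}\label{positive}
Both properties occur. Suppose that $U=-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)$ has finitely many critical points in $Q$, as for a tree or a uniformly coupled triangle. Choose a smooth function $\chi$ on $Q$ with $\nabla\chi=\omega$ near these points, and multiply the gains by $k$. The derivative of $W=kU-\chi$ along solutions equals $-\|f\|^2$ near the critical points, and is negative elsewhere when $k$ is large. Hence the network globally synchronizes. By (F1), $W$ takes finitely many values at equilibria, so the conclusion is robust \cite[Theorem 5.7 and Proposition 6.4]{Benaim}.
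\end{remark}

The next three lemmas are of a standard kind; for the first, compare \cite{DongXue,HaRyoo}. Their proofs do not use the sign of the gains, so they also apply to the time-reversed flow.

\begin{lemma}\label{conv}
For a solution of \eqref{sys} in $\R^N$ on $t\ge0$, the following are equivalent: its phase differences are bounded; it synchronizes; it converges to an equilibrium.
\end{lemma}
\begin{IEEEproof}
On $\R^N$ we have $f=-\nabla V$ with $V=U-\omega^\top\theta$, and $\sum_if_i=0$. Thus synchronization means $f(\theta(t))\to0$. If the phase differences are bounded, so is $V(\theta(t))$, and $\int_0^\infty\|\dot\theta\|^2dt<\infty$. Since $\ddot\theta$ is bounded, $\dot\theta\to0$.

Now let $f(\theta(t))\to0$. By (F1) and compactness of the set of equilibria in $\Gamma^N$, there are $\delta,C>0$ and $\mu\in(0,1)$ such that
\[
|V(\theta)-V(p)|^\mu\le C\|f(\theta)\|\quad\text{whenever } f(p)=0,\ \|\theta-p\|<2\delta .
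\]
In particular, equilibria less than $2\delta$ apart have the same value of $V$. For large $t$ there is an equilibrium within $\delta$ of $\theta(t)$. Its value of $V$ is locally constant in $t$, hence equal to a constant $v$. So $V(\theta(t))$ decreases to $v$. Unless the solution is stationary,
\[
-\frac{d}{dt}(V-v)^{1-\mu}\ge\frac{1-\mu}{C}\|\dot\theta\|.
\]
The solution therefore has finite length and converges. Finally, a convergent solution is bounded.
\end{IEEEproof}

\begin{lemma}\label{thin}
The initial phases whose solutions converge to equilibria of index at least $k$ lie in a countable union of $C^1$ submanifolds of codimension at least $k$.
\end{lemma}
\begin{IEEEproof}
Countably many of the neighbourhoods in (F2) cover these equilibria. Each such solution eventually stays in one of them. Its initial point thus lies in the image of the corresponding disc under $\phi_{-n}$ for some integer $n$.
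\end{IEEEproof}

\begin{lemma}\label{chain}
If the network globally synchronizes robustly, then every chain recurrent point of the flow on $Q$ is an equilibrium.
\end{lemma}
\begin{IEEEproof}
Let $x$ be chain recurrent. Concatenate closed chains through $x$ with jumps smaller than $1,\frac12,\frac13,\dots$. During the last unit of time before a jump $d$, replace $\theta(t)$ by $\theta(t)+\lambda(t)d$, where $\lambda$ rises linearly from $0$ to $1$. This needs a disturbance of size $O(\|d\|)$. We obtain a solution with $u(t)\to0$ that visits $x$ at arbitrarily large times. Since it synchronizes, $f(x)=0$.
\end{IEEEproof}

We now give the two obstructions. The first uses the divergence, which also appears in \cite{KMH,HaRyoo}.

\begin{lemma}\label{volume}
If the network globally synchronizes, then $\dv f\ge0$ at some equilibrium.
\end{lemma}
\begin{IEEEproof}
Suppose not. By Lemma \ref{conv},
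\[
\ell(t,x):=\log\det D\phi_t(x)=\int_0^t\dv f(\phi_s(x))\,ds\to-\infty
\]
for every $x$. By compactness there is $T$ such that each $x$ has a time $t(x)\le T$ with $\ell(t(x),x)\le-1$. Applying this repeatedly along an orbit gives $\ell(t,x)\le-\lfloor t/T\rfloor+T\max|\dv f|$ for all $x$. The volume of $\phi_t(\Gamma^N)=\Gamma^N$ then tends to zero, which is impossible.
\end{IEEEproof}

\begin{definition}
A \emph{trap} is an open, positively invariant set $\T\subset\Gamma^N$ on which $Z\ne0$ and which contains every configuration in which at least $N-1$ phases coincide.
\end{definition}

\begin{lemma}\label{winding}
Let $N\ge3$. If some trap contains every equilibrium of index at most two, then $\HH^{N-2}(\U)>0$.
\end{lemma}
\begin{IEEEproof}
Let $\gamma$ be the closed polygon in $\R^N$ that runs straight from $0$ to $2\pi\one$ and then lowers the coordinates to $0$ one at a time. It lies in $\T$. On the first edge $Z=e^{\ii t}$. On the other edges $NZ=N-1+e^{\ii t}$ has positive real part. So $Z$ has winding number one along $\gamma$. Let $D$ be the cone over $\gamma$ with apex $0$. It is a finite union of triangles, and is the continuous image of a disc with boundary $\gamma$.

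Choose a ball $B$ about $0$ such that $\gamma+y\subset\T$ for all $y\in B$. For $t\ge0$, the loop $\phi_t(\gamma+y)$ is homotopic to $\gamma$ inside $\T$, so $Z$ has winding number one along it. Hence $Z\circ\phi_t$ vanishes somewhere on $D+y$. The compact sets $\{x\in D+y:\phi_t(x)\notin\T\}$ are therefore non-empty, and they decrease with $t$. It follows that $D+y$ meets
\[
\mathcal R=\{x:\phi_t(x)\notin\T\text{ for all }t\ge0\}.
\]
Thus $B$ is covered by the sets $\mathcal R+P$, where $P$ runs over finitely many two-dimensional subspaces containing the triangles of $D$. For one of these, the orthogonal projection of $\mathcal R$ to $P^\perp$ has positive measure. Hence $\HH^{N-2}(\mathcal R)>0$.

A point of $\mathcal R\setminus\U$ converges to an equilibrium outside $\T$, which has index at least three. By Lemma \ref{thin}, $\HH^{N-2}(\mathcal R\setminus\U)=0$.
\end{IEEEproof}

\section{Analysis of the uniformly coupled Kuramoto model}\label{uniform}
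In this section $K_{ij}=K$ for all $i\ne j$. Rotate a given equilibrium so that $Z=R\ge0$, and put $\rho=KR$, $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$. Then
\begin{equation}\label{eq}
\rho s_j=\omega_j,\qquad \rho\ge M,\qquad \sum_js_j=0,\qquad\sum_jc_j=NR>0 .
\end{equation}
As in \cite{Mirollo}, the Jacobian is a rank-two perturbation of a diagonal matrix:
\begin{equation}\label{ju}
J=\frac KN(cc^\top+ss^\top)-\rho\diag(c_j),\qquad \dv f=K(1-NR^2).
\end{equation}
It is positive definite on the vectors supported on $\{j:c_j<0\}$. So the index is at least the number of negative $c_j$.

\subsection{Failure of global synchronization at every gain}
Our trap is a majority cluster, of the kind used in \cite{HaKimRyoo,HaRyoo}. Let $\T$ be the set of configurations in which some $N-2$ phases lie in an open arc of length $\pi/2$.

\begin{lemma}\label{trap}
Let $N\ge5$ and $K(N-2-2\sqrt2)>2MN$. Then $\T$ is a trap, and it contains every equilibrium with index at most two and $\rho>\sqrt2M$.
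\end{lemma}
\begin{IEEEproof}
The set $\T$ is open and contains the configurations with $N-1$ equal phases. On it,
\begin{equation}\label{zlow}
N|Z|>(N-2)/\sqrt2-2>0.
\end{equation}
Suppose that the diameter of the cluster first reaches $\pi/2$, with $\theta_i-\theta_j=\pi/2$. The sum $\sin(\theta_i-\theta_k)+\sin(\theta_k-\theta_j)$ is at least $1$ for the $N-2$ members $k$ of the cluster, and at least $-\sqrt2$ for the other two oscillators. Hence
\[
\dot\theta_i-\dot\theta_j\le2M-\frac KN(N-2-2\sqrt2)<0,
\]
a contradiction. So $\T$ is positively invariant. At an equilibrium as in the statement, at least $N-2$ oscillators have $c_j\ge0$ and $|s_j|<1/\sqrt2$. Their phases lie in $(-\pi/4,\pi/4)$.
\end{IEEEproof}

\begin{thm}\label{main}
Let $N\ge12$ and $S>\sqrt N+4$. For every $K\ge0$, the uniformly coupled model has a solution that does not synchronize and whose phase differences are unbounded. Moreover, $\HH^{N-2}(\U)>0$ whenever
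\[
K>K_1:=MN\max\Big\{\frac2{N-5},\frac1{S-4}\Big\}.
\]
\end{thm}
\begin{IEEEproof}
Let $K>K_1$ and put $m=MN/K$. Then $m<(N-5)/2$ and $m<S-4$. The first inequality shows that Lemma \ref{trap} applies. Consider an equilibrium of index at most two, and put $x=\rho/M\ge1$. We have $c_j\ge c_j^2$ for all but at most two $j$, and $c_j\ge c_j^2-2$ for every $j$. By \eqref{eq},
\[
mx=\sum_jc_j\ge\sum_jc_j^2-4=N-4-\frac{N-S}{x^2}.
\]
Thus $G(x)\le0$, where $G(x)=N-4-(N-S)x^{-2}-mx$. The function $G$ is concave, and
\[
G(1)=S-4-m>0,\qquad G(\sqrt2)=\frac{N-4}2+\frac{S-4}2-\sqrt2\,m>\Big(\frac32-\sqrt2\Big)m>0.
\]
Hence $x>\sqrt2$, and the equilibrium lies in $\T$. Lemma \ref{winding} gives $\HH^{N-2}(\U)>0$.

Now let $K\le K_1$. For $N\ge12$ we have $N-5>2\sqrt N$, and $S-4>\sqrt N$ by assumption. So $K<M\sqrt N$. Every equilibrium then has $R\ge M/K>1/\sqrt N$, and hence negative divergence by \eqref{ju}. Lemma \ref{volume} gives $\U\neq\emptyset$. In both cases the phase differences are unbounded by Lemma \ref{conv}.
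\end{IEEEproof}

\subsection{Strong coupling and parity}
For large gains, or for robust synchronization, much weaker assumptions suffice. They come from the following geometric lemma.

\begin{lemma}\label{geo}
Let $(c_j,s_j)$, $j=1,\dots,N$, be $N\ge4$ unit vectors with $\sum_js_j=0$ and $\sum_jc_j\le0$. Suppose that $q(v)=\sum_jc_jv_j^2$ is non-negative on $W=\{v:c^\top v=s^\top v=0\}$.
\begin{itemize}
\item[(i)] If $N\ge5$, then $\sum_jc_j^2\le2$.
\item[(ii)] If $N$ is even, then $\sum_jc_j=0$. If also $N\ge6$, at most two of the $c_j$ are non-zero.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Since $\dim W\ge N-2$, at most two $c_j$ are negative. If none is, then $c=0$ and both claims hold. Otherwise let $c_1=-b$ be the smallest.

\emph{Case 1: one negative entry.} The other $c_j$ are non-negative with sum at most $b$. Hence $\sum_jc_j^2\le2b^2\le2$. The vectors $2,\dots,N$ lie in the closed right half-circle.

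\emph{Case 2: two negative entries.} Write $c_2=-a$ with $0<a\le b$. Let $e_j$ be the coordinate vectors. The form $q$ is negative definite on $P=\Span(e_1,e_2)$, so $\R^N=W\oplus P$. For $j\ge3$ there is thus a vector $e_j+\alpha e_1+\beta e_2\in W$, and $(\alpha,\beta)\neq0$ because $e_j\notin W$. This gives $c_j\ge b\alpha^2+a\beta^2>0$.

The vector $w=(s_j/c_j)$ is $q$-orthogonal to $W$. If $q(w)>0$, then $q$ would be non-negative on the $(N-1)$-dimensional space $W\oplus\R w$, which meets $P$ non-trivially. So $q(w)=\sum_j(1/c_j-c_j)\le0$. Together with $\sum_jc_j\le0$, this yields
\begin{equation}\label{two}
T:=\sum_{j\ge3}c_j\le a+b,\qquad\sum_{j\ge3}\frac1{c_j}\le\frac1a+\frac1b.
\end{equation}
We claim that $c_j\ge a$ for all $j\ge3$. If, say, $c_3<a$, then \eqref{two} gives
\[
\frac{c_4-b}{bc_4}\ge\frac{a-c_3}{ac_3}>0,\qquad c_4-b\le a-c_3.
\]
These inequalities are incompatible, because they imply both $c_4>b\ge a>c_3$ and $bc_4\le ac_3$.

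If $N\ge5$, then $T-c_j\ge2a$ for each $j\ge3$, so $T^2-\sum_{j\ge3}c_j^2\ge2aT$. Therefore
\[
b^2\ge(T-a)^2\ge a^2+\sum_{j\ge3}c_j^2,
\]
and $\sum_jc_j^2\le2b^2\le2$. This completes the proof of (i).

For any $N\ge4$, put $\vartheta=\arccos a$. The vectors $3,\dots,N$ have angles in $[-\vartheta,\vartheta]$, and vector $2$ has angle $\pm(\pi-\vartheta)$. So in Case 2 the vectors $2,\dots,N$ again lie in a closed half-circle, and one of its ends is occupied by vector $2$ alone.

\emph{Proof of (ii).} Let $N=2n+2$. We use the classical argument (Problem 1 of the 1973 International Mathematical Olympiad) that an odd number of unit vectors in a half-plane have a sum of length at least one. Order the angles of the vectors $2,\dots,N$ along their half-circle as $\varphi_{-n}\le\dots\le\varphi_n$. The component of their sum in the direction $\varphi_0$ is
\[
1+\sum_{k=1}^n\big[\cos(\varphi_k-\varphi_0)+\cos(\varphi_0-\varphi_{-k})\big].
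\]
Each bracket is non-negative, and vanishes only if $\varphi_k-\varphi_{-k}=\pi$. On the other hand, the sum of these vectors is $(b+\sum_jc_j,\,-s_1)$. In both cases its first coordinate lies in $[0,b]$, so its length is at most one. Equality must hold throughout. Thus $\sum_jc_j=0$, and $n$ vectors sit at each end of the half-circle. In Case 1 this means that $N-2$ of the $c_j$ vanish. In Case 2 it forces $n=1$, that is, $N=4$.
\end{IEEEproof}

\begin{thm}\label{strong}
Suppose that $N\ge5$ and $S>2$, or that $N\ge6$ is even and $|\omega_j|<M$ for at least three $j$. Then $\HH^{N-2}(\U)>0$ for all sufficiently large $K$. If $N$ is odd, then for all sufficiently large $K$ the set $\U$ is a subset of full measure of an $(N-2)$-dimensional $C^1$ manifold diffeomorphic to $\{Z=0\}$.
\end{thm}
\begin{IEEEproof}
By Lemmas \ref{winding} and \ref{trap}, the first claim follows if $\T$ contains every equilibrium of index at most two when $K$ is large. Suppose instead that there are such equilibria $(c^n,s^n)$ outside $\T$ for gains $K_n\to\infty$. By Lemma \ref{trap}, $M\le\rho_n\le\sqrt2M$. Pass to a limit $(c,s,\rho)$. Then $s=\omega/\rho$ and $\sum_jc_j=\lim N\rho_n/K_n=0$. The vectors $c$ and $s$ are independent, since otherwise all $|\omega_j|$ would be equal.

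Suppose that some $v$ orthogonal to $c$ and $s$ has $q(v)<0$. Its projections $v_n$ on the orthogonal complement of $\Span(c^n,s^n)$ converge to $v$. By \eqref{ju}, for large $n$, real $t$ and $w\in\Span(c^n,s^n)$,
\[
(tv_n+w)^\top J_n(tv_n+w)\ge\delta t^2-C|t|\,\|w\|+(\delta K_n-C)\|w\|^2,
\]
where $\delta,C>0$ do not depend on $n$. The index is then at least three for large $n$, a contradiction. So Lemma \ref{geo} applies to $(c,s)$. However, $c_j^2\ge1-\omega_j^2/M^2$. This contradicts (i) under the first hypothesis and (ii) under the second.

Now let $N$ be odd, and divide the vector field by $K$. As $K\to\infty$ it converges in $C^1$ to the model with identical frequencies. On $\{Z=0\}$ the vectors $c$ and $s$ are independent, because an odd number of collinear unit vectors cannot sum to zero. Thus $\{Z=0\}$ is a compact manifold of equilibria of the limit model, of codimension two, and the Jacobian $\frac1N(cc^\top+ss^\top)$ is positive in the normal directions (see also \cite{Burns}).

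Apply (F3) to a neighbourhood $\{|Z|<r\}$ whose closure misses $\T$, which is possible by \eqref{zlow}. Call the resulting manifold $\mathcal M_K$. By \cite[Theorem 3.2]{HaRyoo}, a solution synchronizes if $K|Z|^2>1.6\max_{i,j}|\omega_i-\omega_j|$ at some time. Hence $\U\subset\mathcal M_K$ for large $K$. A point of $\mathcal M_K\setminus\U$ converges to an equilibrium outside $\T$, which has index at least three. By Lemma \ref{thin}, such points form a null subset of $\mathcal M_K$.
\end{IEEEproof}

\begin{thm}\label{parity}
Suppose that $N\ge4$ is even and $\omega\neq0$ is arbitrary, or that $N\ge5$ and $S>2$. For every $K\ge0$, almost every solution has unbounded phase differences as $t\to-\infty$. Moreover:
\begin{itemize}
\item[(i)] the model does not globally synchronize robustly;
\item[(ii)] no continuous function on $\Gamma^N$ decreases strictly along all non-stationary solutions;
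\item[(iii)] with the repulsive gain $-K$, almost no solution synchronizes.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Suppose that $J$ is positive semidefinite at an equilibrium. By \eqref{eq} and \eqref{ju}, the vectors $(-c_j,s_j)$ satisfy the hypotheses of Lemma \ref{geo}, with $\sum_j(-c_j)<0$ and $\sum_jc_j^2\ge S$. This contradicts the lemma. So every equilibrium has index at least one for the time-reversed flow. The first claim follows from Lemmas \ref{conv} and \ref{thin}.

If (i) failed, all backward limit sets would consist of equilibria, by Lemma \ref{chain} and (F4). The same is true if (ii) failed, since the function would be constant on each such set. Every solution would then synchronize in backward time. By Lemma \ref{conv} this contradicts the first claim. Finally, the model with parameters $(\omega,-K)$ is the time reversal of the one with $(-\omega,K)$, which gives (iii).
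\end{IEEEproof}

\section{Networks with non-uniform gains}\label{network}
We return to the general network \eqref{sys}. Let $\lambda_+$ and $-\lambda_-$ be the largest and smallest eigenvalues of $A$.

\begin{pro}\label{spectral}
If the network globally synchronizes, then $\lambda_+\lambda_-\ge\sigma^2$.
\end{pro}
\begin{IEEEproof}
By Lemma \ref{volume} and \eqref{jac}, some equilibrium has $z^*Az\le0$. There $N\sigma^2=\sum_i(\im h_i)^2\le\|Az\|^2$. The matrix $(\lambda_+I-A)(A+\lambda_-I)$ is positive semidefinite, and $\lambda_+\ge\lambda_-$ by the Perron--Frobenius theorem. Hence
\[
\|Az\|^2\le(\lambda_+-\lambda_-)z^*Az+N\lambda_+\lambda_-\le N\lambda_+\lambda_-,
\]
which proves the claim.
\end{IEEEproof}

For $N=2$ the condition reads $K\ge|\omega_1-\omega_2|$, which is also sufficient \cite{KMH}.

\subsection{Dense networks}
We next show that the obstruction at large gains does not need exactly uniform coupling. Let $\tau$ be the standard deviation of the numbers $|\omega_i|$, so that $\tau^2=\min_\rho\frac1N\sum_i(|\omega_i|-\rho)^2$.

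\begin{thm}\label{dense}
For $\alpha\in(0,1]$ and $\beta\ge1$ there are $\epsilon_0,C_0,N_0>0$ with the following property. Let $N\ge N_0$ and $\tau\ge\alpha\sigma$. Suppose that, for some $K>0$ and all $i\neq j$,
\[
K_{ij}\le\beta K,\qquad\frac1N\sum_k\min(K_{ik},K_{jk})\ge\frac K\beta,
\]
and that $E=A-\frac KN(\one\one^\top-I)$ satisfies $\|E\|\le\epsilon_0\sigma$. Then the network does not globally synchronize. If also $K\ge C_0\sigma$, then $\HH^{N-2}(\U)>0$.
\end{thm}
\begin{IEEEproof}
Rescale time so that $\sigma=1$, and put $\delta=1/(4\beta^2)$. Choose $C_0>32\beta^2$ with $900/(C_0^2\alpha^4)\le\delta/16$. Then choose $\epsilon_0\le\alpha/2$ and $N_0$ such that
\[
8\epsilon_0+\frac4{N_0}\le\min\Big\{\frac{\alpha^2}{20},\frac\delta{16}\Big\},\qquad(C_0+\epsilon_0)\Big(\frac{C_0}{N_0}+\epsilon_0\Big)<1 .
\]
If $K<C_0$, the last inequality gives $\lambda_+\lambda_-<1$, and Proposition \ref{spectral} applies. Assume from now on that $K\ge C_0$.

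At most $\delta N/4$ oscillators have $|\omega_i|>4\beta$. Let $\T$ be the set of configurations in which at least $(1-\delta)N$ of the other oscillators lie in an open arc of length $\pi/2$. If the diameter of such a cluster reaches $\theta_i-\theta_j=\pi/2$, then
\[
\dot\theta_i-\dot\theta_j\le8\beta-\sum_{k\text{ in the cluster}}\min(a_{ik},a_{jk})+2\beta\delta K\le8\beta-\frac K\beta+3\beta\delta K<0.
\]
So $\T$ is positively invariant. On it, $|Z|\ge(1-\delta)/\sqrt2-\delta>0$. It contains the configurations with $N-1$ equal phases, because $\delta N/4+1\le\delta N$. Thus $\T$ is a trap.

Consider an equilibrium of index at most two, rotated so that $Z=R\ge0$. Define $\rho=KR$, $c$ and $s$ as before, and put $\xi_i=\bar z_i(Ez)_i$. Then
\[
\omega_i=\rho s_i-\im\xi_i,\qquad\frac1N\sum_i|\xi_i|^2\le\epsilon_0^2.
\]
Let $x=\frac1N\sum_ic_i^2$. The triangle inequality and $(1-|s_i|)^2\le c_i^2$ give
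\[
\tfrac12\le\rho\sqrt{1-x}\le\tfrac32,\qquad\alpha\le\tau\le\epsilon_0+\rho\sqrt x.
\]
Hence $\rho\ge\frac12$ and $x\ge\alpha^2/10$.

The matrix $(E_{ij}\cos(\theta_i-\theta_j))$ equals $\diag(c)E\diag(c)+\diag(s)E\diag(s)$, so it is bounded below by $-\epsilon_0I$. By \eqref{jac},
\[
J\succeq-\diag(\rho c_i+|\xi_i|+\epsilon_0).
\]
Therefore $\rho c_i\ge-|\xi_i|-\epsilon_0$ for all but at most two $i$. For these $i$ we have $c_i^2\le c_i+4(|\xi_i|+\epsilon_0)$, and for the remaining ones $c_i^2\le c_i+2$. Averaging gives
\[
x\le R+8\epsilon_0+4/N.
\]
It follows first that $R\ge\alpha^2/20$, then that $1-x\le9/(4K^2R^2)\le\delta/16$, and finally that $1-R\le\delta/8$. At most $4N(1-R)\le\delta N/2$ phases lie outside $(-\pi/4,\pi/4)$. So the equilibrium lies in $\T$, and Lemma \ref{winding} applies.
\end{IEEEproof}

\subsection{Arbitrary topology}
Our last result makes no assumption on the graph. It concerns robust synchronization only. We show that a network of weak links has too few equilibria to satisfy the Morse inequalities. The count uses a covering of the set of local fields, an idea from nonlinear large deviations \cite{CD,Eldan}.

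We need Sudakov's inequality \cite[Section 7.4]{Vershynin}. It states that a bounded set $X$ in Euclidean space is covered by at most $\exp(C_1w^2/t^2)$ balls of radius $t$ centred in $X$. Here $w=\mathbb E\sup_{x\in X}\langle G,x\rangle$, the vector $G$ is standard Gaussian, and $C_1$ is an absolute constant.

\begin{thm}\label{weak}
Let $g$ be an even Lipschitz probability density with finite variance. There are $\epsilon_0,C>0$, depending only on $g$, with the following property. Let $K\ge1$, and fix gains satisfying
\[
\sum_ja_{ij}\le K,\qquad a_{ij}\le\epsilon_0K^{-13}\qquad\text{for all }i,j.
\]
Let the natural frequencies $\nu_1,\dots,\nu_N$ be independent with density $g$. Then the probability that the network globally synchronizes robustly is at most $CK^{10}/N$.
\end{thm}
\begin{IEEEproof}
Let $\bar\nu$ be the mean of the $\nu_i$, so that $\omega=\nu-\bar\nu\one$. The equilibria solve $F(\theta)=\omega$, where $F=-\im h$ maps $Q$ to $\one^\perp$. By Sard's theorem, $\omega$ is almost surely a regular value of $F$. The equilibria in $Q$ are then finite in number, and are hyperbolic because $J$ is symmetric. Let $n$ be their number. By Lemma \ref{chain} and (F4), robust global synchronization implies $n\ge2^{N-1}$.

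Let $2r^2$ be the variance of $g$, and put
\[
\delta=b_1K^{-2},\qquad\eta=b_2K^{-5},\qquad\epsilon=\sqrt{\epsilon_0}\,K^{-6}.
\]
The constants $b_1,b_2,\epsilon_0$ will be chosen small in this order, with $\epsilon\le\eta\le r/4$. Note that $\sum_ja_{ij}^2\le\epsilon^2$, $\|A\|\le K$ and $|h_i|\le K$. Let $\mathcal A$ be the event that $|\bar\nu|\le\eta$ and $\|\omega\|\ge r\sqrt N$. Chebyshev's inequality, applied to $\bar\nu$ and to a truncation of the $\nu_i^2$, shows that $\mathcal A$ fails with probability at most $CK^{10}/N$.

\emph{Step 1: the expected number of equilibria.} The map $(\theta,\Omega)\mapsto F(\theta)+\Omega\one$ from $Q\times\R$ to $\R^N$ has Jacobian $\sqrt N|\det J'|$, where $J'$ is the restriction of $J$ to $\one^\perp$. The fibres of $\Gamma^N\to Q$ have length $2\pi\sqrt N$. The area formula therefore gives
\begin{equation}\label{rice}
\mathbb E[n\,1_{\mathcal A}]=\frac1{2\pi}\int_{-\eta}^{\eta}\int_{\{\theta\in\Gamma^N:\|F\|\ge r\sqrt N\}}|\det J'|\prod_ig(\Omega-\im h_i)\,d\theta\,d\Omega .
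\end{equation}
Since $J\one=0$, Hadamard's inequality yields
\[
\epsilon|\det J'|\le\det(J^2+\epsilon^2I)^{1/2}\le\prod_i(|\re h_i|+2\epsilon).
\]

\emph{Step 2: freezing the local fields.} For $X=\{Az:\theta\in\Gamma^N\}\subset\mathbb C^N$ we have $w\le\sqrt N\,\mathbb E\|AG\|\le\sqrt2\,\epsilon N$. So $X$ is covered by at most $\exp(2C_1\epsilon^2N/\eta^2)$ balls of radius $\eta\sqrt N$ centred in $X$. Fix a centre $y$, and let
\[
D_y=\{\theta:\|Az-y\|\le\eta\sqrt N,\ \|F\|\ge r\sqrt N\}.
\]
Put $\psi(\zeta)=|\re\zeta|\,g(\im\zeta)$ and $L=\operatorname{Lip}(g)+2\max g$. For $|\zeta|,|\zeta'|\le K$ and $|\Omega|\le\eta$,
\begin{align*}
(|\re\zeta|+2\epsilon)\,g(\Omega-\im\zeta)&\le\psi(\zeta')+LK(\eta+|\zeta-\zeta'|)\\
&\le(\psi(\zeta')+\delta)\exp\big(LK(\eta+|\zeta-\zeta'|)/\delta\big).
\end{align*}
Take $\zeta=h_i$ and $\zeta'=\bar z_iy_i$. On $D_y$ we have $\sum_i|h_i-\bar z_iy_i|\le\eta N$. So the integrand of \eqref{rice} on $D_y$ is at most
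\begin{equation}\label{prod}
\epsilon^{-1}e^{2LK\eta N/\delta}\prod_i\big(\psi(\bar z_iy_i)+\delta\big).
\end{equation}

\emph{Step 3: a frozen field is rarely reproduced.} The $i$th factor of the product in \eqref{prod} depends only on $\theta_i$. Its integral over the circle is
\[
2\int_{-|y_i|}^{|y_i|}g+2\pi\delta\le2e^{\pi\delta}.
\]
It is also invariant under $z_i\mapsto-z_i$. Normalize the product to a probability measure on $\Gamma^N$. Under this measure the $z_i$ are independent and have mean zero.

If $D_y$ is non-empty, then $\|F\|\le\|Az\|$ gives $\|y\|\ge r\sqrt N/2$. On $D_y$ we then have
\[
\sum_i\re\big(\overline{(Ay)_i}\,z_i\big)=\re(y^*Az)\ge\|y\|^2-\eta\sqrt N\|y\|\ge\tfrac12\|y\|^2.
\]
Since $\|Ay\|\le K\|y\|$, Hoeffding's inequality bounds the probability of $D_y$ by
\[
\exp\Big(-\frac{\|y\|^2}{8K^2}\Big)\le\exp\Big(-\frac{r^2N}{32K^2}\Big).
\]
Summing over the centres $y$, we obtain
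\[
\mathbb E[n\,1_{\mathcal A}]\le\frac{\eta}{\pi\epsilon}\,2^N\exp\Big(N\Big[\pi\delta+\frac{2LK\eta}\delta+\frac{2C_1\epsilon^2}{\eta^2}-\frac{r^2}{32K^2}\Big]\Big).
\]
The three positive terms in the bracket add up to $(\pi b_1+2Lb_2/b_1+2C_1\epsilon_0/b_2^2)K^{-2}$. Choose the constants so that this is at most $r^2/(64K^2)$. By Markov's inequality,
\[
\mathbb P\big(\mathcal A\text{ and }n\ge2^{N-1}\big)\le CKe^{-r^2N/(64K^2)}\le C'K^3/N.
\]
Adding the probability that $\mathcal A$ fails completes the proof.
\end{IEEEproof}

\section{Examples}\label{examples}
We first take uniform coupling and equally spaced frequencies. Then $S=\frac{2N(N-2)}{3(N-1)}$. Theorem \ref{parity} applies for all $N\ge4$, Theorem \ref{strong} for all $N\ge5$, and Theorem \ref{main} for all $N\ge13$. For $N=100$, every solution that starts in a quarter circle synchronizes when $K>2M$ \cite{DB1}. Yet for every $K>2.11M$ the non-synchronizing initial phases have dimension at least $98$. For $N\le3$, by contrast, large gains give robust global synchronization by Remark \ref{positive}.

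The next example shows that the first assertion of Theorem \ref{parity} needs a condition on the frequencies when $N$ is odd. Let one frequency be $0$, and let the others be $1$ and $-1$ in equal numbers. For $0<t<1/(N-1)$, take $c_j=1$ for the first oscillator and $c_j=-t$ for the others. This gives an equilibrium with $\rho=(1-t^2)^{-1/2}$ and $K=N\rho/(1-(N-1)t)$. Every $K>N$ arises in this way. The index is $N-1$, so an open set of solutions converges in backward time.

Now let the natural frequencies be independent with a fixed density $g$ as in Theorem \ref{weak}. Take an Erd\H{o}s--R\'enyi graph with fixed edge probability $p$, and put $K_{ij}=\kappa$ on its edges. With probability tending to one, all pairs of vertices have at least $p^2N/2$ common neighbours, and $\|E\|\le C\kappa/\sqrt N$ for $K=p\kappa$ \cite[Section 4.4]{Vershynin}. Also, $\sigma$ and $\tau$ converge to positive constants. Theorem \ref{dense} with $\beta=2/p$ then excludes global synchronization for all $\kappa\le b\sqrt N$, where $b>0$ depends only on $p$ and $g$.

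Finally, take any graph with a sufficiently large maximum degree $d$, and put $a_{ij}=K/d$ on its edges. For each fixed gain $K\le(\epsilon_0d)^{1/14}$, Theorem \ref{weak} bounds the probability of robust global synchronization by $CN^{-2/7}$. In this scaling, the gain needed for robust global synchronization thus grows with the degree on every topology.

\section{Conclusions}\label{con}
The global synchronization of two Kuramoto oscillators does not extend to typical large populations with uniform coupling. For $N\ge12$ and $S>\sqrt N+4$, non-synchronizing solutions exist at every gain, including when all natural frequencies are distinct. They are forced by the invariance of the total volume at moderate gains, and by a winding number at large gains. For non-uniform gains we obtained a spectral necessary condition, an extension to dense networks with a small non-uniform part, and an obstruction to robust synchronization for weak links and random frequencies on any graph.

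Several cases remain open. For $4\le N\le11$, and for frequencies concentrated near $\pm M$, we do not decide the existence of a non-synchronizing solution at every gain. For even $N$ we have only a lower bound on the dimension of $\U$. We also do not know whether robustness can be dropped from Theorem \ref{weak}, and its exponent has not been optimized.

\end{document}
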